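# A short proof that a hybrid integrator-gain system stabilizes a negative imaginary plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Shi, Nikooienejad, Petersen and Moheimani. It states that a minimal, strictly proper, single-input single-output linear negative imaginary plant $G(s)$, with no pole at the origin, can be asymptotically stabilized by a hybrid integrator-gain system (HIGS) in positive feedback. We replace LaSalle's invariance principle and the analysis of mode switching by the mean value theorem and an estimate over a time interval of fixed length. The argument applies to every integrator frequency $\omega_h>0$ and every gain $k_h>0$ with $k_hG(0)<1$. Under the same assumptions, it also yields global exponential stability.

## I. INTRODUCTION

A hybrid integrator-gain system (HIGS) is a control element, proposed in [1], that integrates its input as long as the input-output pair can stay in a prescribed sector. When integration would take the pair out of the sector, it acts as a static gain. A feedback loop containing a HIGS therefore has continuous trajectories but a discontinuous vector field. Existence of solutions for such loops is established in [2], [3].

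Negative imaginary (NI) systems [4], [5] model flexible structures in which force is applied and position is measured at the same point. They may have undamped modes, which static feedback need not stabilize. Shi, Nikooienejad, Petersen and Moheimani connected the two subjects in [6, Theorem 4]. Their theorem states that every minimal, strictly proper, single-input single-output (SISO) linear NI system is asymptotically stabilized by some HIGS in positive feedback. There, as here, the definition of an NI system excludes poles at the origin.

The Lyapunov function in [6] has only a semidefinite derivative, so the main task is to prove convergence. The proof in [6] invokes LaSalle's invariance principle, reduces the dynamics to $\dot x=(A+k_hBC)x$, and shows that this matrix is nonsingular. It then rules out a permanent stay in the integrator mode and splits the gain mode into cases. Finally, it takes the integrator frequency small enough to force a switch. The other continuous-time proofs known to us, for multi-HIGS [7, Theorem 4] and for HIGS-based integral resonant controllers [8, Theorem 2], follow the same route. Discrete-time versions are treated in [9], [10]. An invariance principle also needs justification when the vector field is discontinuous. For related projection-based controllers, this is done in [11] through Krasovskii regularization.

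In this paper, we keep the Lyapunov function of [6] and prove convergence directly, from two observations. First, the HIGS output is dominated by the derivative of a bounded function, so it is small at some arbitrarily late times. Second, a small HIGS output needs time to catch up with the input. During that time the loop dissipates a fixed multiple of the input energy, up to a small error. Observability then completes the proof. No invariant set, reduced dynamics or switching argument appears, and the integrator frequency needs no tuning. The only result on NI systems that we use is the NI lemma of [5], which concerns the linear plant alone and is also the starting point of [6]–[8].

The general techniques involved are classical. The use of a bounded auxiliary function alongside a weak Lyapunov function goes back to Matrosov [12]. Combining dissipation over a time interval with observability is familiar from adaptive control [13]. Our contribution is the pair of observations above, which make these techniques apply to a HIGS.

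Section II fixes the models. Section III contains the proof, followed by a corollary on exponential decay. Section IV gives two examples, and Section V summarizes the paper.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $M^T$ is the transpose of a matrix $M$. Inequalities between symmetric matrices are meant in the sense of quadratic forms. For a function $W$ of the state, $W(t)$ is its value along a solution at time $t$.

## II. PRELIMINARIES

This section records the controller model and the class of plants considered in [6].

### A. Hybrid Integrator-Gain System

A HIGS with gain $k_h>0$ and integrator frequency $\omega_h>0$ has a scalar input $e$ and a scalar state $u$, which is also its output. It is described by [1]

$$
\mathcal H:\ \begin{cases}\dot u=\omega_he, & \text{if }(e,u,\dot e)\in\mathcal F_1,\\ u=k_he, & \text{if }(e,u,\dot e)\in\mathcal F_2,\end{cases}\tag{1}
$$

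where

$$
\begin{aligned}
\mathcal F&=\{(e,u,\dot e)\in\mathbb R^3: eu\ge u^2/k_h\},\\
\mathcal F_2&=\{(e,u,\dot e)\in\mathbb R^3: u=k_he,\ \omega_he^2>k_he\dot e\},
\end{aligned}
$$

and $\mathcal F_1=\mathcal F\setminus\mathcal F_2$. The two lines of (1) are called the integrator mode and the gain mode.

Signals are locally absolutely continuous on $[0,\infty)$. They satisfy the sector constraint $eu\ge u^2/k_h$ at all times and (1) almost everywhere. In particular, $\dot u=k_h\dot e$ at almost every time spent in the gain mode, since the derivative of $u-k_he$ vanishes almost everywhere on its zero set. We make no assumption on the number or spacing of switches.

### B. Negative Imaginary Systems

Consider a SISO plant with the minimal realization

$$
\dot x=Ax+Bu,\qquad y=Cx,\tag{2}
$$

where $x\in\mathbb R^n$, and let $G(s)=C(sI-A)^{-1}B$.

**Definition 1** [4], [5]. The system (2) is NI if the following hold:

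1. $G$ has no pole at the origin or in the open right half-plane.
2. $\operatorname{Im}G(j\omega)\le0$ for each $\omega>0$ such that $j\omega$ is not a pole.
3. Each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)$ is real and nonnegative.

**Lemma 1** (NI lemma of Xiong, Petersen and Lanzon [5]). *If the minimal system (2) is NI, then $A$ is invertible and some matrix $Y=Y^T>0$ satisfies*

$$
AY+YA^T\le0,\qquad B=-AYC^T.\tag{3}
$$

## III. MAIN RESULTS

We first derive three inequalities from (1). The stability proof uses no other property of the controller.

### A. Properties of a HIGS

**Lemma 2.** *The HIGS (1) satisfies*

$$
|u|\le k_h|e|\tag{4}
$$

*at all times. Almost everywhere, it also satisfies*

$$
\Big(e-\frac u{k_h}\Big)\dot u\ \ge\ \frac{\omega_h}2\Big(e^2-\frac{u^2}{k_h^2}\Big),\tag{5}
$$

$$
u\dot u\le\omega_hk_he^2.\tag{6}
$$

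*Proof.* The sector constraint gives (4). In the integrator mode, $\dot u=\omega_he$, so (5) follows from $2eu/k_h\le e^2+u^2/k_h^2$, and (6) follows from (4). In the gain mode, both sides of (5) vanish, and $u\dot u=k_h^2e\dot e<\omega_hk_he^2$. ∎

### B. Stability of the Closed-loop Interconnection

Connect (1) and (2) in positive feedback by setting $e=y=Cx$. The closed-loop state is $(x,u)$. The word "global" refers to all initial states that satisfy the sector constraint, which include those with $u(0)=0$.

**Theorem 3.** *Let the minimal SISO system (2) be NI. For every $\omega_h>0$ and every $k_h>0$ with $k_hG(0)<1$, the origin of the closed-loop system is globally asymptotically stable. In particular, a stabilizing HIGS exists.*

*Proof.* Take $Y$ from Lemma 1. Then $G(0)=-CA^{-1}B=CYC^T\ge0$. Put $\delta=1/k_h-G(0)>0$.

***Step 1. The origin is stable.*** Let $p=Y^{-1}x-C^Tu$, so that $\dot x=AYp$ by (3). The function

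$$
W=\frac12x^TY^{-1}x-uCx+\frac{u^2}{2k_h}=\frac12p^TYp+\frac\delta2u^2
$$

is a positive definite quadratic form in $(x,u)$. By (3), (5) and (4), almost everywhere,

$$
\dot W=p^TAYp-\Big(e-\frac u{k_h}\Big)\dot u\le-\frac{\omega_h}2\Big(e^2-\frac{u^2}{k_h^2}\Big)\le0.\tag{7}
$$

Hence the origin is stable, every solution is bounded, and $W(t)$ has a limit as $t\to\infty$.

***Step 2. The output $u$ tends to zero along a sequence.*** The scalar function $z=CA^{-1}x$ is bounded and continuously differentiable, with $\dot z=e-G(0)u$. By (4),

$$
|\dot z|\ge\delta|u|.\tag{8}
$$

For $i=1,2,\dots$, the mean value theorem gives $t_i\in[i,2i]$ with $\dot z(t_i)=(z(2i)-z(i))/i$. This tends to zero, so $u(t_i)\to0$.

***Step 3. The input $e$ is small just after these times.*** Let $T=k_h/(4\omega_h)$ and $E(t)=\int_t^{t+T}e(\tau)^2\,d\tau$. By (6), we have $u^2\le u(t)^2+2\omega_hk_hE(t)$ throughout $[t,t+T]$. Integrating (7) over this interval gives

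$$
\begin{aligned}
\frac2{\omega_h}\big[W(t)-W(t+T)\big]&\ge E(t)-\frac T{k_h^2}\big[u(t)^2+2\omega_hk_hE(t)\big]\\
&=\frac12E(t)-\frac T{k_h^2}u(t)^2.
\end{aligned}\tag{9}
$$

The left side tends to zero because $W$ has a limit. Thus $E(t_i)\to0$.

***Step 4. The state tends to zero.*** For $0\le\tau\le T$, variation of constants gives

$$
C\exp(A\tau)\,x(t)=e(t+\tau)-\int_0^\tau C\exp\big(A(\tau-\sigma)\big)B\,u(t+\sigma)\,d\sigma .
$$

By observability, the $L^2[0,T]$ norm of the left side defines a norm of the vector $x(t)$. By (4) and the Cauchy–Schwarz inequality, the $L^2[0,T]$ norm of the right side is at most a constant times $\sqrt{E(t)}$. Since also $|u|\le k_h|Cx|$, we obtain

$$
W(t)\le c\,E(t),\tag{10}
$$

with $c$ independent of $t$ and of the solution. Hence $W(t_i)\to0$. As $W$ is nonincreasing, $W(t)\to0$. ∎

This completes the proof of [6, Theorem 4]. The same estimates also give a rate of convergence.

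**Corollary 4.** *Under the assumptions of Theorem 3, there are constants $M,\lambda>0$ such that every closed-loop solution satisfies*

$$
\|(x(t),u(t))\|\le M\exp(-\lambda t)\,\|(x(0),u(0))\|,\qquad t\ge0.
$$

*Proof.* By (9), (10) and the positive definiteness of $W$, there are $a,b>0$, independent of the solution, such that for all $\tau\ge0$,

$$
W(\tau)\le a\big[W(\tau)-W(\tau+T)+u(\tau)^2\big],\qquad z(\tau)^2\le bW(\tau).
$$

Put $L=\sqrt{8ab}/\delta$ and fix $t\ge0$. By (8), the mean value theorem and the monotonicity of $W$, some $\tau\in[t,t+L]$ satisfies

$$
u(\tau)^2\le \frac{4bW(t)}{(\delta L)^2}=\frac{W(t)}{2a}.
$$

Therefore

$$
W(t+L+T)\le W(\tau)\le a\big[W(t)-W(t+L+T)\big]+\tfrac12W(t).
$$

It follows that $W(t+L+T)\le\frac{a+1/2}{a+1}W(t)$. Iterating this inequality proves the claim, since $W$ is a positive definite quadratic form that does not increase along solutions. ∎

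**Remark 1.** The proofs apply to every solution and need no uniqueness. Solutions do exist. The HIGS is the projection of the integrator $\dot u=\omega_he$ onto its sector [2]. By [3, Corollary 9], such a sector-projected loop has a solution on $[0,\infty)$ from every initial state in the sector, provided that its output maps are linear and its unprojected vector field is continuous with at most linear growth. Here that vector field is linear.

**Remark 2.** The condition $k_hG(0)<1$ cannot be relaxed. Suppose $\delta\le0$, and take $x(0)=\varepsilon YC^T$ and $u(0)=\varepsilon$, with $\varepsilon\ne0$ arbitrarily small. This state satisfies the sector constraint and has $p=0$. If $\delta=0$, it is an equilibrium in the gain mode. If $\delta<0$, then (7) still holds and gives $W(t)\le\delta\varepsilon^2/2<0$ for all $t$. In either case the origin is not asymptotically stable.

## IV. ILLUSTRATIVE EXAMPLES

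The undamped oscillator $G(s)=1/(s^2+1)$ is NI, with $G(0)=1$. By Corollary 4, every HIGS with $0<k_h<1$ and $\omega_h>0$ stabilizes it exponentially. The static feedback $u=k_he$ satisfies (4) and (5), but it produces the undamped motion $\ddot y+(1-k_h)y=0$. Thus inequality (6), which is used only in Step 3, cannot be omitted.

The MEMS nanopositioner in [6] is described by the NI model

$$
G(s)=\frac{5.493\times10^8}{s^2+541.6s+5.465\times10^8}.
$$

For this model, Corollary 4 gives global exponential stability whenever $\omega_h>0$ and $0<k_h<5465/5493$. This covers the values $k_h=0.4939$ and $\omega_h=1.1705\times10^4$ rad/s simulated in [6]. It also justifies tuning $\omega_h$ freely, as is done in that example, whereas the proof in [6] takes $\omega_h$ sufficiently small.

## V. CONCLUSION

This paper proves the stabilization theorem of [6] without an invariance principle or an analysis of switching. The controller enters only through three elementary inequalities, and convergence follows from the mean value theorem and observability over one interval of fixed length. For a minimal, strictly proper SISO NI plant with no pole at the origin, the argument shows that every HIGS with $\omega_h>0$, $k_h>0$ and $k_hG(0)<1$ gives a globally exponentially stable positive feedback loop.

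## REFERENCES

[1] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *American Control Conference*, pp. 2863–2868, 2017.

[2] D. A. Deenen, B. Sharif, S. van den Eijnden, H. Nijmeijer, M. Heemels, and M. Heertjes, "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 109830, 2021.

[3] W. P. M. H. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," arXiv:2303.09362, 2023.

[4] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Transactions on Automatic Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

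[5] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Transactions on Automatic Control*, vol. 55, no. 10, pp. 2342–2347, 2010.

[6] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "A negative imaginary approach to hybrid integrator-gain system control," arXiv:2209.01759, 2022.

[7] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[8] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[9] K. Shi and I. R. Petersen, "Digital control of negative imaginary systems: A discrete-time hybrid integrator-gain system approach," in *European Control Conference*, pp. 2611–2616, 2024.

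[10] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

[11] H. Chu, S. J. A. M. van den Eijnden, and W. P. M. H. Heemels, "Projection-based controllers with inherent dissipativity properties," arXiv:2309.14906, 2023.

[12] V. M. Matrosov, "On the stability of motion," *Journal of Applied Mathematics and Mechanics*, vol. 26, no. 5, pp. 1337–1353, 1962.

[13] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Transactions on Automatic Control*, vol. 22, no. 1, pp. 83–88, 1977.
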